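# Tempered Overfitting of Minimum-Norm ReLU Networks: Regression and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks can fit noisy data exactly. Experiments suggest that their test error is then neither optimal nor trivial, a behavior called tempered overfitting. For ReLU networks of minimum norm, existing proofs of this behavior require a one-dimensional input. We prove it in every fixed dimension $d\ge3$, for every input distribution with a bounded density on the cube. Firstly, a maximum-margin two-layer network trained on labels flipped with probability $\eta$ has clean test error between $c\eta^{3/2}$ and $C\eta^{d/(d+3)}\log^2(1/\eta)$. In regression, the $L^q$ error of a minimum-norm interpolant is of the order of the noise for every $q<2d/(d+3)$. Secondly, for $d\ge8$ we prove tempered overfitting at every depth under the path norm. The bounds hold uniformly over all networks that fit the data with norm within a constant factor of the minimum.

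## 1 Introduction

Neural networks are often trained until they fit every observation, including the corrupted ones. Many networks achieve such a fit, and the standard model for the one that training selects is the network with the smallest weights. This network is the limit of training with vanishing weight decay (Wei et al., 2019). Under suitable convergence assumptions, it also describes gradient flow on wide homogeneous two-layer classifiers (Chizat and Bach, 2020).

Mallinar et al. (2022) distinguish three outcomes of fitting noise. Overfitting is *benign* if the excess risk vanishes as the sample grows, and *catastrophic* if the predictor becomes useless. It is *tempered* if the excess risk stays positive but is controlled by the noise level. Their experiments place neural networks in the tempered regime. Table 1 summarizes the theory.

**Table 1.** Overfitting of minimum-norm predictors.

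| Reference | Predictor | Dimension | Behavior |
|---|---|---|---|
| Rakhlin and Zhai (2019), Buchholz (2022) | Sobolev-type kernels | fixed | not benign |
| Kornowski et al. (2023) | two-layer ReLU, classification | $d=1$ | tempered |
| Joshi et al. (2024) | two-layer ReLU, regression | $d=1$ | tempered in $L^q$, $q<2$ |
| Frei et al. (2023) | two-layer leaky ReLU, classification | growing with $n$ | benign |
| This paper | two-layer ReLU, both tasks | fixed $d\ge3$ | tempered |
| This paper | deep ReLU with path norm, both tasks | fixed $d\ge8$ | tempered |

The one-dimensional proofs follow a linear spline from each data point to the next, which has no counterpart in higher dimension. The kernel proofs use the locality of Sobolev norms. A network norm is not local, because one neuron acts along a whole hyperplane. To our knowledge, the following question has therefore remained open.

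> *Is the overfitting of minimum-norm ReLU networks benign, tempered or catastrophic when the input dimension is fixed and larger than one?*

We show that it is tempered for $d\ge3$. The main difficulty is to exclude a network that reaches each noisy label by a very thin spike. To do so, we give each noisy point a random copy close to it. A spiky network would tell the original from the copy in almost every pair, so its increments would fit random signs. We prove that, whatever the width, this costs more than any constant multiple of the norm of an explicit interpolant. Both sides of this comparison must be free of logarithmic factors.

Our contributions are the following.

- For two-layer networks and $d\ge3$, we prove tempered overfitting in regression and classification. We also find the order of the weight decay at which consistency is lost.
- For deep networks and $d\ge8$, we prove the corresponding results under the path norm.

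### 1.1 Related work

The closest works are Kornowski et al. (2023) and Joshi et al. (2024). The former bounds the clean error between two powers of the noise level when $d=1$, proves benign overfitting in high dimension, and studies intermediate dimensions by experiment. The latter treats univariate regression. Karhadkar et al. (2024) reduce the dimension needed for benign overfitting, but it still grows with $n$. Harel et al. (2024) prove tempered overfitting for deep networks with binary weights that are either of minimal size or chosen at random.

Comparing the estimator with a sum of bumps at nearest-neighbor scale is an idea of Rakhlin and Zhai (2019) and Buchholz (2022). Haas et al. (2023) extended their lower bounds to kernel estimators of nearly minimal norm, and we adopt the same generality.

The entropy exponent $2d/(d+3)$ of two-layer networks is known; see Siegel and Xu (2024) and Yang and Zhou (2024). Deep norm-constrained classes are studied by Golowich et al. (2018), Jiao et al. (2023), Nakhleh and Nowak (2026) and the preprint arXiv:2612.20642. Capacity exponents are tools here, and we claim no priority for them. We prove the versions that we need, which concern arbitrary point sets, increments and random designs.

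### 1.2 Notations

Write $\Omega=[0,1]^d$ and $u_+=\max(u,0)$, and let $|\cdot|$ be the Euclidean norm. The symbol $\operatorname{aco}$ denotes the set of finite linear combinations whose coefficients have $\ell^1$ norm at most one. The letters $c,C$ denote positive constants that may change between lines. Unless indicated otherwise, they depend only on $d$, the depth $L$, and the numbers $D,A$ below. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with the data distribution fixed. Failure events are measured in outer probability.

## 2 Minimum-norm networks for regression

A two-layer network is a function $f_\theta(x)=\sum_{j=1}^ka_j(w_j^\top x+b_j)_+$ of any finite width $k$. Its norm is the weight decay cost
$$
J(f)=\inf_{f_\theta=f\text{ on }\Omega}\tfrac12|\theta|^2=\inf_{f_\theta=f\text{ on }\Omega}\sum_j|a_j|\,(|w_j|^2+b_j^2)^{1/2}.
$$

**Definition 1.** Fix $A\ge1$ and a set of constraints on the values at the training inputs. A network is *$A$-minimal* if it satisfies the constraints and its norm is at most $A$ times the smallest norm of a network that satisfies them.

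In our problems the smallest norm is attained with $n+1$ neurons. Global minimizers at any width larger than $n$ are therefore $1$-minimal.

**Assumption 1.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and the law $P_X$ of $X$ has a density bounded by $D$ on $\Omega$.

**Assumption 2.** $Y=f^*(X)+\sigma\varepsilon$, where $f^*$ is continuous, $\sigma>0$, and $\varepsilon\sim N(0,1)$ is independent of $X$.

**Theorem 1 (Tempered overfitting in regression).** *Let $d\ge3$ and let Assumptions 1 and 2 hold. With high probability, every network $\hat f$ that is $A$-minimal for the constraints $f(X_i)=Y_i$ satisfies*
$$
P_X(|\hat f-f^*|>\sigma)\ge c,\qquad P_X(|\hat f-f^*|>t\sigma)\le C\,t^{-\frac{2d}{d+3}}\log^2t\quad\text{for all }t\ge2 .
$$

The first bound rules out consistency in every $L^q$. Integrating the second gives
$$
c_q\sigma\le\|\hat f-f^*\|_{L^q(P_X)}\le C_q\sigma\qquad\text{for }0<q<2d/(d+3).
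$$
This range includes the absolute error when $d\ge4$. It does not include the squared error, for which we obtain only the lower bound.

### 2.1 Connection to weight decay

Let $\hat f_\lambda$ minimize $\frac1n\sum_i(Y_i-f(X_i))^2+\lambda_nJ(f)$ over all networks, where $\lambda_n>0$.

**Theorem 2 (Critical weight decay).** *Let $d\ge3$ and let Assumptions 1 and 2 hold.*

*(i) If $\lambda_n\le c\,\sigma n^{-(d+3)/(2d)}$, then $P_X(|\hat f_\lambda-f^*|>\sigma)\ge c$ w.h.p.*

*(ii) If $\lambda_n\to0$ and $\lambda_nn^{(d+3)/(2d)}\to\infty$, then $\int\min\{|\hat f_\lambda-f^*|^2,1\}\,dP_X\to0$ in probability.*

Thus the inconsistency in Theorem 1 persists under weight decay up to order $n^{-(d+3)/(2d)}$, and no further.

## 3 Maximum-margin networks for classification

**Assumption 3.** There is a measurable $y^*:\Omega\to\{\pm1\}$ such that $Y$ is obtained by flipping $y^*(X)$, independently of $X$, with probability $\eta\in(0,1/2)$.

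The clean error of $f$ is $\operatorname{err}(f)=P_X(\operatorname{sign}f\ne y^*)$. The excess risk over the Bayes classifier equals $(1-2\eta)\operatorname{err}(f)$. Maximizing the normalized margin amounts to minimizing $J(f)$ subject to
$$
Y_if(X_i)\ge1,\qquad i=1,\dots,n. \tag{1}
$$

**Theorem 3 (Tempered overfitting in classification).** *Let $d\ge3$ and let Assumptions 1 and 3 hold. With high probability, every network $\hat f$ that is $A$-minimal for (1) satisfies*
$$
c\,\eta^{3/2}\le\operatorname{err}(\hat f)\le C\,\eta^{\frac d{d+3}}\log^2(1/\eta).
$$

The constants depend neither on $\eta$ nor on $y^*$. The error stays bounded away from zero at every noise level, and its upper bound tends to zero with the noise.

We do not determine the exact power of $\eta$, and we make no claim about stationary points of large norm. The case $d=2$ also remains open, because close pairs of inputs make a series in Proposition 1 diverge.

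## 4 Deep networks

Let $\mathcal F_0=\{w^\top x+b:|w|^2+b^2\le1\}$, and define
$$
\mathcal F_L=\operatorname{aco}\{g_+:g\in\mathcal F_{L-1}\},\qquad J_L(f)=\inf\{B:f\in B\mathcal F_L\text{ on }\Omega\}.
$$
The class $\mathcal F_L$ consists of networks with $L$ hidden layers and arbitrary widths, and $J_1=J$. Up to a factor depending on $d$, $J_L$ is the $\ell^1$ path norm of Neyshabur et al. (2015), or the product of row-wise $\ell^1$ norms used by Jiao et al. (2023). For $L\ge2$ it differs from weight decay. Put
$$
\alpha_1=\frac{d+3}2,\qquad \alpha_{L+1}=\frac d2+2-\frac d{\alpha_L},\qquad p_L=\frac d{\alpha_L}. \tag{2}
$$

**Theorem 4 (Every depth).** *Let $d\ge8$ and $L\ge2$, and replace $J$ by $J_L$.*

*(i) Theorem 1 holds with $2d/(d+3)$ replaced by $p_L$. Theorem 2 holds with $(d+3)/(2d)$ replaced by $1/p_L$.*

*(ii) Let Assumptions 1 and 3 hold with $y^*=\operatorname{sign}g^*$, where $g^*\in C^\infty(\mathbb R^d)$ and $P_X(|g^*|\le t)=O(t)$. With high probability, every network that is $A$-minimal for (1) satisfies*
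$$
c\,\eta^2\le\operatorname{err}(\hat f)\le C\,\eta^{p_L/2}\log^2(1/\eta).
$$

Since $\alpha_{L+1}-d/2=(2/\alpha_L)(\alpha_L-d/2)$, the numbers $p_L$ increase to $2$. The exponent in the upper bound thus approaches one as the depth grows, but no fixed depth makes overfitting benign.

## 5 Proofs

Throughout, either $L=1$ and $d\ge3$, or $L\ge2$ and $d\ge8$. In the second case, (2) gives $d/2<\alpha_j<d$, that is $1<p_j<2$, for all $j\ge1$. Write $\alpha=\alpha_L$ and $p=p_L$, and set
$$
\beta=1\ \text{ if }L=1,\qquad \beta=1-\frac{p_{L-1}}2=\frac{\alpha-d/2}2\ \text{ if }L\ge2 .
$$
Let $\omega(u)=u\log^2(e^2/u)$ for $0<u\le1$, with $\omega(0)=0$ and $\omega(u)=4$ for $u>1$. This function is nondecreasing, and $\omega(Ku)\le K\omega(u)$ for $K\ge1$.

### 5.1 Prerequisites on network classes and entropy

The class $\mathcal F_L$ is convex and symmetric, contains the constant $1$, and is bounded by $\sqrt{d+1}$ on $\Omega$. Its restriction to a finite set is compact, by induction on $L$. Hence the minima above are attained, and Carathéodory's theorem gives width $n+1$ when $L=1$.

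Every $f\in\mathcal F_L$ is a difference of two convex $1$-Lipschitz functions on $\mathbb R^d$. This follows by induction from $(g_1-g_2)_+=\max(g_1,g_2)-g_2$.

For a function $F$, let $\bar J_L(F)$ be the least $B$ such that, on each finite subset of $\Omega$, $F$ agrees with some element of $B\mathcal F_L$. This is a norm, and it is lower semicontinuous under pointwise limits. Moreover, $\bar J_{L+1}(F_+)\le\bar J_L(F)$ and $\bar J_{L+1}(F)\le2\bar J_L(F)$.

A class $\mathcal G$ *$t$-shatters* a finite set $S$ if there is $h:S\to\mathbb R$ such that, for every $S'\subset S$, some $g\in\mathcal G$ has $g\ge h+t$ on $S'$ and $g\le h$ on $S\setminus S'$. Let $v(\mathcal G,t)$ be the largest size of such a set. Comparing support functions shows that a compact convex symmetric class that $t$-shatters $m$ points takes every value in $[-t/2,t/2]^m$ on them. Covering this cube at radius $t/8$, in the normalized Euclidean norm, requires $e^{cm}$ balls.

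We use three known results. Below, $N(\epsilon,\cdot,\cdot)$ denotes a covering number.

**Fact 1** (Mao et al., 2024, Theorem 1, after rescaling the domain). In every dimension, $\bar J_1(F)\le C\|F\|_{H^{(d+3)/2}(\mathbb R^d)}$.

**Fact 2.** Let $\mathcal H$ be the class of halfspace indicators. For every probability measure $Q$,
$$
\log N(\epsilon,\operatorname{aco}\mathcal H,L^2(Q))\le C\epsilon^{-2d/(d+1)}.
$$
Indeed, halfspaces cut $O(m^d)$ subsets from $m$ points. The packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14) gives $N(\epsilon,\mathcal H,L^2(Q))\le C\epsilon^{-2d}$ for $\epsilon<1$, and Theorem 2.6.9 of van der Vaart and Wellner (1996) applies.

**Fact 3** (Rudelson and Vershynin, 2006).

(a) Suppose $v(\mathcal G,t)\le Kt^{-p}$ for all $t>0$. Then $\log N(\epsilon,\mathcal G,L^q(Q))\le C_{p,q}K\epsilon^{-p}$ for all $1\le q<\infty$ and all finitely supported $Q$.

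(b) If $\mathcal G$ is bounded by one, then on any $N$ points it has a uniform $\frac14$-net of log-cardinality at most $CN\omega(v(\mathcal G,c)/N)$.

Part (b) follows from their inequality (1.4). Part (a) is their Theorem 1.3, with the extension to $L^q$ stated after it. That theorem assumes $v(\mathcal G,at)\le v(\mathcal G,t)/2$ for some $a>1$. To ensure this, adjoin points $j=1,2,\dots$ at which the functions take arbitrary values in $[0,(K/j)^{1/p}]$. This adds $\lfloor Kt^{-p}\rfloor$ to $v$, and the assumption then holds with $a=4^{1/p}$.

### 5.2 Interpolation with restricted network norm

For $z\in\mathbb R^n$, let $V_L(z)=\min\{J_L(f):f(X_i)=z_i\text{ for all }i\}$. This is almost surely a norm in $z$.

**Proposition 1.** *Let $(X_i,Z_i)$ be i.i.d., with $P_X$ as in Assumption 1. Write $\mathbf Z=(Z_i)_{i\le n}$ and fix $s>0$.*

*(i) $\mathbb EV_1(\mathbf Z)\le C(\mathbb EZ^2)^{1/2}n^{\alpha_1/d}$. If the law is fixed, $\mathbb EZ^2\le s^2$ and $\mathbb EZ^4<\infty$, then $V_1(\mathbf Z)\le Cs\,n^{\alpha_1/d}$ w.h.p.*

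*(ii) Let $L\ge2$. If $\mathbb E(Z^2|X)\le s^2$ and $\max_i|Z_i|\le\log n$ w.h.p., then $V_L(\mathbf Z)\le Cs\,n^{\alpha_L/d}$ w.h.p.*

We first estimate sums of bumps. Let $\delta\le4$, and let $F_i$ be smooth functions supported in balls of radius $C\delta$, with no point in more than two supports. Suppose the derivatives of $F_i$ of order $j\le d+2$ are bounded by $b_i\delta^{-j}$. Then $\|\sum_iF_i\|_{H^j}\le C\delta^{d/2-j}|b|$ for $j=0$ and $j=d+2$. Interpolating between these bounds and using Fact 1 gives
$$
\bar J_1\Big(\sum_iF_i\Big)\le C\delta^{-3/2}|b|. \tag{3}
$$

*Proof of Proposition 1(i).* Let $\rho=n^{-1/d}$. Let $r_i\le r_i'$ be the distances from $X_i$ to its nearest and second nearest neighbors, both capped at $\rho$. For $0\le k\le l$, put
$$
G_{k,l}=\{i:\ 2^{-k-1}\rho<r_i'\le2^{-k}\rho,\ \ 2^{-l-1}\rho<r_i\le2^{-l}\rho\}.
$$
Fix a smooth $\chi$ supported in the unit ball with $\chi(0)=1$. Let $\ell_i$ be an affine function that equals $1$ at $X_i$, vanishes at the nearest neighbor, and has slope at most $1/r_i$. For $i\in G_{k,l}$ and $\delta=2^{-k-2}\rho$, set
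$$
F_i(x)=Z_i\,\ell_i(x)\,\chi((x-X_i)/\delta).
$$
Then $F_i(X_i)=Z_i$, and $F_i$ vanishes at all other inputs. Three supports from one group cannot meet, since $2\delta<r_i'$. Applying (3) with $b_i=C2^{l-k}|Z_i|$ yields
$$
V_1(\mathbf Z)\le C\rho^{-3/2}\sum_{k\le l}2^{l+k/2}\Big(\sum_{i\in G_{k,l}}Z_i^2\Big)^{1/2}. \tag{4}
$$
The inner sum is at most
$$
U_{k,l}=\sum_{i,j,j'\text{ distinct}}Z_i^2\,1\{|X_j-X_i|\le2^{-l}\rho\}\,1\{|X_{j'}-X_i|\le2^{-k}\rho\}.
$$
Here $j'$ and its indicator are omitted if $k=0$, and $j$ and its indicator are also omitted if $l=0$. The density bound gives $\mathbb EU_{k,l}\le Cn2^{-(k+l)d}\,\mathbb EZ^2$. The series $\sum_{k\le l}2^{l+k/2-(k+l)d/2}$ converges for $d\ge3$, and $\rho^{-3/2}\sqrt n=n^{\alpha_1/d}$. This proves the bound in expectation.

For fixed $k,l$, only overlapping tuples contribute to the variance of $U_{k,l}$. There are $O(n^u)$ overlapping pairs of tuples with $u$ distinct indices, and each contributes $O(\rho^{d(u-1)}\mathbb EZ^4)$. The variance is therefore $O(n)$, so $U_{k,l}\le Cs^2n2^{-(k+l)d}$ w.h.p.

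Use this bound in (4) for $l\le l_0$; the resulting constant does not depend on $l_0$. By Markov's inequality, the remaining terms exceed $s\,n^{\alpha_1/d}$ with a probability that tends to zero as $l_0\to\infty$, uniformly in $n$. ∎

For deep networks we use bumps on a grid. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac14,\frac34]$. For an offset $o\in\mathbb R^d$, define
$$
F_{\delta,b}(x)=\sum_{z\in\mathbb Z^d}b_z\prod_{j=1}^d\phi\Big(\frac{x_j-o_j}\delta-z_j\Big).
$$

**Lemma 1.** *(a) For $\delta\le4$, $\bar J_L(F_{\delta,b})\le C\delta^{-\alpha_L}\|b\|_\infty$.*

*(b) Let $L\ge2$, $\delta\le1$ and $k=\lceil\delta^{2/\alpha_{L-1}-1}\rceil$. Divide $\mathbb Z^d$ into the blocks $T_y=ky+\{0,\dots,k-1\}^d$, $y\in\mathbb Z^d$. Then*
$$
\bar J_L(F_{\delta,b})\le C\delta^{-2}\sup_y\Big(\sum_{z\in T_y}b_z^2\Big)^{1/2}.
$$

*Proof.* Part (a) follows from (3) when $L=1$, and hence for every $L$ when $\delta\ge1$. In the other cases it follows from (b), because $\delta^{-2}k^{d/2}\le C\delta^{-\alpha_L}$. So it suffices to deduce (b) from (a) at depth $L-1$.

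Splitting $b$ into $2^d$ parts, we may assume that it is supported on the blocks with $y$ in one residue class modulo $2$. Call these blocks active. They occupy cubes of side $h=k\delta$, which are the middle halves of the cubes of a grid of side $2h\le4$.

Let $\xi_{j,t}$, for $j\le d$ and $0\le t<k$, be independent random signs. Put $\xi_z=\prod_j\xi_{j,\,z_j\bmod k}$. Applying Khintchine's inequality in each coordinate gives $\mathbb E|\sum_{z\in T_y}e_z\xi_z|\ge2^{-d/2}|e|$ for every array $e$. By the Hahn–Banach theorem, there are functions $a_y(\xi)$ with
$$
b_z=\mathbb E[a_y(\xi)\xi_z]\quad(z\in T_y),\qquad |a_y(\xi)|\le K:=2^{d/2}\sup_y\Big(\sum_{z\in T_y}b_z^2\Big)^{1/2}.
$$

Fix $\xi$. Let $u_0$ be the grid function of side $2h$ with coefficients $a_y(\xi)/K$. By (a), $\bar J_{L-1}(u_0)\le Ch^{-\alpha_{L-1}}\le C\delta^{-2}$. For $1\le j\le d$, let
$$
u_j(x)=\sum_t\xi_{j,\,t\bmod k}\,\phi((x_j-o_j)/\delta-t),
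$$
where the sum is over those $t$ for which $\lfloor t/k\rfloor$ has the active parity in coordinate $j$. The formula $u(x)=u(0)+u'(0)x+\int_0^1u''(t)(x-t)_+dt$ shows that $\bar J_{L-1}(u_j)\le C\delta^{-2}$. By construction, $|u_j|\le1$ for $0\le j\le d$, and
$$
F_{\delta,b}=K\,\mathbb E_\xi[u_0u_1\cdots u_d].
$$
By Fact 1 in dimension $d+1$, the product on $[-1,1]^{d+1}$ has finite two-layer norm. Composing with it adds one layer, so $\bar J_L(u_0\cdots u_d)\le C\delta^{-2}$. Averaging over $\xi$ proves (b). ∎

*Proof of Proposition 1(ii).* With $r_i$ as above, let $G_l=\{i:2^{-l-1}\rho<r_i\le2^{-l}\rho\}$ and $\delta_l=2^{-l-1}\rho/\sqrt d$. With high probability, all pairwise distances exceed $n^{-2/d}/\log n$. We consider only the $O(\log n)$ levels that can then occur.

Each $X_i$ with $i\in G_l$ lies in the middle half of a cube in one of the $2^d$ grids with side $\delta_l$ and offsets in $\{0,\delta_l/2\}^d$. That cube contains no other input. Lemma 1(b) therefore gives
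$$
V_L(\mathbf Z)\le C\sum_l\delta_l^{-2}\max_TS_{l,T}^{1/2},\qquad S_{l,T}=\sum_{i\in G_l,\ X_i\in T}Z_i^2,
$$
where $T$ ranges over polynomially many fixed cubes of side $h_l\le2\delta_l^{2/\alpha_{L-1}}$.

We use the following bound for an adapted sequence with $0\le W_i\le b$. With probability at least $1-e^{-t}$,
$$
\sum_iW_i\le2\sum_i\mathbb E(W_i\mid\text{past})+bt. \tag{5}
$$
It follows from Markov's inequality and $e^x\le1+2x$ on $[0,1]$. In particular, w.h.p. the $2^{-l}\rho$-neighborhood of every $T$ contains at most $C(nh_l^d+\log n)$ inputs.

For $l\ge1$, apply (5) to
$$
W_i=\min(Z_i^2,\log^2n)\,1\{X_i\in T,\ |X_i-X_j|\le2^{-l}\rho\text{ for some }j<i\}.
$$
Its conditional mean is at most $Cs^22^{-ld}/n$ times the number of earlier inputs in that neighborhood. Apply (5) again with the order of the indices reversed. For $l=0$, omit the condition on $j$. A union bound now shows that w.h.p., for all $l$ and $T$,
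$$
S_{l,T}\le Cs^2nh_l^d2^{-ld}+C\log^3n .
$$
Since $\delta_l^{-2}h_l^{d/2}\le C\delta_l^{d/2-\alpha}$, we obtain
$$
V_L(\mathbf Z)\le Cs\,n^{\alpha/d}\sum_l2^{-l(d-\alpha)}+Cn^{4/d}\log^4n .
$$
The series converges because $\alpha<d$. The last term is $o(n^{\alpha/d})$ because $\alpha>d/2\ge4$. ∎

### 5.3 Capacity of networks and of their increments

**Proposition 2.** *$v(\mathcal F_L,t)\le Ct^{-p_L}$ for all $t>0$.*

**Proposition 3.** *Fix $\kappa>0$. Let $1/\rho$ be a sufficiently large integer and let $0<r\le\rho$. Consider $M\ge\kappa\rho^{-d}$ pairs $(x_i,x_i')$ with $\|x_i-x_i'\|_\infty\le r$, each contained in its own cube of the grid of side $\rho$ on $\Omega$. Suppose that for every $\xi\in\{\pm1\}^M$, some $f\in B\mathcal F_L$ satisfies $\xi_i(f(x_i')-f(x_i))\ge\frac12$ for all $i$. Then*
$$
B\ge c_\kappa\,\rho^{-\alpha}(\rho/r)^\beta .
$$

*Proof of Propositions 2 and 3 for $L=1$.* For $f=\sum_ja_j(w_j^\top x+b_j)_+\in\mathcal F_1$, put $G_f(x)=\sum_ja_jw_j1\{w_j^\top x+b_j>0\}$. Each coordinate of $G_f$ belongs to $\operatorname{aco}\mathcal H$, and
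$$
f(x')-f(x)=\int_0^1G_f(x+t(x'-x))^\top(x'-x)\,dt .
$$
Let $Q$ be a distribution of pairs at distance at most $Cr$. Apply Fact 2 to the law of a uniform point on the random segment. This shows that the increments of $\mathcal F_1$ have $L^2(Q)$ entropy at most
$$
C(r/\epsilon)^{2d/(d+1)}\quad\text{at radius }\epsilon. \tag{6}
$$
In Proposition 3 the increments of $\mathcal F_1$ fill the cube $[-\frac1{2B},\frac1{2B}]^M$. Hence $M\le C(rB)^{2d/(d+1)}$, and $B\ge c_\kappa\rho^{-(d+1)/2}/r$ as claimed.

For Proposition 2, let $c_j(x)$ be the center of the dyadic cube of side $2^{-j}$ containing $x$. Write
$$
f(x)=f(c_0)+\sum_{j=1}^k\big[f(c_j(x))-f(c_{j-1}(x))\big]+\big[f(x)-f(c_k(x))\big].
$$
Fix any distribution of $x$, and let $\epsilon_j=2^{-j\alpha_1}$. By (6), the $j$-th bracket has entropy at most $C2^{jd}$ at radius $\epsilon_j$. It lies in a space of dimension at most $2^{jd}$, so refining the cover to radius $2^{j-k}\epsilon_k$ adds at most $C2^{jd}(k-j+1)$. At radius $\epsilon_k$, the last bracket has entropy at most $C2^{kd}$ and the constant term has entropy at most $C(k+1)$.

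Summing, $\mathcal F_1$ has entropy at most $C2^{kd}=C\epsilon_k^{-p_1}$ at radius $4\epsilon_k$. Taking the uniform distribution on a shattered set completes the proof. ∎

For deep networks, both propositions rest on the next lemma. Given a finite list of points and a matrix $T$, write $Tf$ for $T$ applied to the vector of values of $f$.

**Lemma 2.** *Let $L\ge2$, and assume Proposition 2 at depth $L-1$. Let $T$ have $M$ rows, each of $\ell^1$ norm at most $2d+4$. Suppose that $\|Tf\|_1\le M\tau$ for every convex $1$-Lipschitz $f$. Then, for independent random signs $\xi$,*
$$
\mathbb E\sup_{f\in\mathcal F_L}\langle\xi,Tf\rangle\le C\sqrt M\,\tau^\beta .
$$

*Proof.* Write $p'=p_{L-1}\in(1,2)$ and $\|u\|_{(q)}=(M^{-1}\sum_i|u_i|^q)^{1/q}$. The supremum equals $\sup_{u\in U}|\langle\xi,u\rangle|$, where $U=\{T(g_+):g\in\mathcal F_{L-1}\}$ contains zero. Since $g_+$ is a difference of convex $1$-Lipschitz functions, $\|u\|_{(1)}\le2\tau$ on $U$.

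Let $Q$ be proportional to the column sums of $|T|$. Jensen's inequality gives $\|T(g_+)-T(\tilde g_+)\|_{(q)}\le C\|g-\tilde g\|_{L^q(Q)}$. By Fact 3(a), $U$ has entropy at most $C_q\epsilon^{-p'}$ in $\|\cdot\|_{(q)}$.

For $q>2$ and $\theta=(q-2)/(2q-2)$, Hölder's inequality gives $\|u-\tilde u\|_{(2)}\le(4\tau)^\theta\|u-\tilde u\|_{(q)}^{1-\theta}$ on $U$. Consequently,
$$
\log N(\epsilon,U,\|\cdot\|_{(2)})\le C_q\,\tau^{-p'}\min\big\{(\epsilon/\tau)^{-p'},\ (\epsilon/\tau)^{-p'/(1-\theta)}\big\}.
$$
Since $p'>1$, we can fix $q$ with $p'/(1-\theta)>2$. Since also $p'<2$, the square root of the right side has integral at most $C\tau^{1-p'/2}$ over $(0,\infty)$. Dudley's entropy bound completes the proof. ∎

*Proof of Proposition 2 for $L\ge2$.* We use induction on $L$. Let $x_1,\dots,x_m$ be $t$-shattered. Since $\mathcal F_L$ is bounded, we may assume $m\ge2d+4$. Let $\mathcal A$ be the compact convex set of $m\times m$ matrices with trace at least $m/(2d+4)$ and rows of $\ell^1$ norm at most $d+2$. We claim that some $\Lambda\in\mathcal A$ satisfies
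$$
\|\Lambda f\|_1\le Cm^{1-2/d}\quad\text{for all convex $1$-Lipschitz }f. \tag{7}
$$
By the minimax theorem and compactness, it suffices to achieve (7) on average over an arbitrary finitely supported distribution of such $f$.

Choose subgradients $s_f(x_i)$, and let $s_i=\mathbb E_fs_f(x_i)$. We group the points according to $x_i+s_i$, a device from the approximation of convex bodies (Dudley, 1974). Divide $[-1,2]^d$ into at most $m/(2d+4)$ cubes of side at most $Cm^{-1/d}$. We can then form at least $m/(2d+4)$ disjoint groups of $d+2$ indices, such that the points $x_i+s_i$ of each group share a cube.

Define $R_f(i,j)=f(x_j)-f(x_i)-s_f(x_i)^\top(x_j-x_i)\ge0$. Within a group,
$$
\mathbb E_f[R_f(i,j)+R_f(j,i)]=(s_j-s_i)^\top(x_j-x_i)\le\tfrac14|x_j+s_j-x_i-s_i|^2\le Cm^{-2/d}.
$$
Each group has a nontrivial affine dependence $\sum_j\lambda_j=0$, $\sum_j\lambda_jx_j=0$. Scale it so that an entry of largest modulus is $\lambda_i=1$, and use it as row $i$ of $\Lambda$. Set all other rows to zero. Then $\Lambda\in\mathcal A$ and $(\Lambda f)_i=\sum_j\lambda_jR_f(i,j)$. This gives the bound on average, and hence (7).

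For each $\xi\in\{\pm1\}^m$, some $f_\xi\in\mathcal F_L$ takes the values $t\xi/2$. Lemma 2 gives
$$
\frac t2\operatorname{tr}\Lambda=\mathbb E\langle\xi,\Lambda f_\xi\rangle\le C\sqrt m\,m^{-2\beta/d}.
$$
Thus $t\le Cm^{-1/2-2\beta/d}=Cm^{-\alpha/d}$. ∎

*Proof of Proposition 3 for $L\ge2$.* Here constants may depend on $\kappa$. Take a coarser grid of side $h=k_0\rho$, where the integer constant $k_0$ is large enough that at most $M/(2d+2)$ coarse cubes cover $\Omega$. Each coarse cube contains at most $k_0^d$ pairs.

Form at least $M/(2d+2)$ disjoint groups of $d+1$ pairs, each group inside one coarse cube. Each group has a nontrivial dependence $\sum_j\lambda_j(x_j'-x_j)=0$. Normalize these dependences and place them in a matrix $\Lambda$ as above, so that $\operatorname{tr}\Lambda\ge cM$. Define
$$
Tf=\Lambda\big(f(x_i')-f(x_i)\big)_{i\le M}.
$$
This map annihilates affine functions.

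Let $f$ be convex and $1$-Lipschitz. For a coarse cube with center $z$, let $\ell$ be a supporting affine function at $z$, and put
$$
\Delta(z)=\sum_{j=1}^d\big[f(z+dhe_j)+f(z-dhe_j)-2f(z)\big].
$$
The cube $z+[-h,h]^d$ lies in the convex hull of the points $z\pm dhe_j$, so $0\le f-\ell\le\Delta(z)$ on it. By convexity, $f-\ell$ is $2\Delta(z)/h$-Lipschitz on the coarse cube. Each entry of $Tf$ coming from this cube therefore has modulus at most $Cr\Delta(z)/h$.

Along a line of centers, the second differences split into $d$ telescoping sums, each at most $2dh$. Hence $\sum_z\Delta(z)\le Ch^{2-d}$, and $\|Tf\|_1\le CMr\rho$.

The increments of $\mathcal F_L$ fill $[-\frac1{2B},\frac1{2B}]^M$. As before, Lemma 2 gives $\operatorname{tr}\Lambda/(2B)\le C\sqrt M(r\rho)^\beta$. Therefore $B\ge c\rho^{-d/2}(r\rho)^{-\beta}=c\rho^{-\alpha}(\rho/r)^\beta$. ∎

### 5.4 From capacity to test error

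The next lemma says that a network of moderate norm cannot reach random points by thin spikes.

**Lemma 3.** *Fix $K\ge1$, a continuous function $\psi$ on $\Omega$, and a distribution $\mu$ on $\Omega$ with density at most $2D$. Let $X_1,\dots,X_m$ be i.i.d. from $\mu$. With probability tending to one as $m\to\infty$, every network satisfying*
$$
J_L(f)\le Km^{\alpha/d},\qquad f(X_i)\le\psi(X_i)-1\ \text{ for at least }0.99m\text{ indices}
$$
*has $\mu(f<\psi)\ge cK^{-d/\beta}$.*

*Proof.* Let $1/\rho=\lceil(400Dm)^{1/d}\rceil$ and $r=\rho/\lceil C_0K^{1/\beta}\rceil$, where $C_0$ is chosen below. Let $Q_i$ be the cube of the grid of side $r$ that contains $X_i$. Given the sample, draw independent copies $X_i'\sim\mu(\cdot\mid Q_i)$. Swapping $X_i$ with $X_i'$, for any set of indices, preserves the joint law.

Let $I$ be the set of indices $i$ such that no earlier input lies in the cube of side $\rho$ containing $X_i$. Swaps do not change $I$. Let $\mathcal E$ be the event that $|I|\ge0.99m$ and that some $f$ with $J_L(f)\le Km^{\alpha/d}$ satisfies
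$$
f(X_i')-f(X_i)\ge\tfrac12\quad\text{for all but }|I|/20\text{ indices }i\in I. \tag{8}
$$

**Step 1. The event $\mathcal E$ is unlikely.** Condition on the unordered pairs, and suppose $M=|I|\ge0.99m$. The orientations of the pairs are independent random signs. Note that $M/20\ge\kappa\rho^{-d}$ for some $\kappa=\kappa(d,D)$, and that $\rho^{-\alpha}\ge m^{\alpha/d}$. If $C_0$ is large enough, Proposition 3 shows that the admissible networks cannot realize all sign patterns, with margin $\frac12$, on any set of $M/20$ or more of these pairs.

There are at most $\sum_{j\le M/20}\binom Mj\le2^{0.29M}$ exceptional sets in (8). For each of them, the Sauer–Shelah lemma allows at most $2^{0.29M}$ orientations outside the set, and there are at most $2^{0.05M}$ inside it. Hence $\mathbb P(\mathcal E)\le2^{-0.37\cdot0.99m}$.

**Step 2. Thin spikes make $\mathcal E$ likely.** Given the earlier inputs, an index lies outside $I$ with probability at most $2Dm\rho^d\le1/200$. Call $i$ *light* if $\mu(Q_i)<r^d/200$; this also has probability at most $1/200$. So, with probability tending to one, $|I|\ge0.99m$ and at most $0.01m$ indices are light.

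Fix such a sample. Suppose that some $f$ satisfies the hypotheses of the lemma and has $\mu(f<\psi)\le mr^d/40000$. The cubes $Q_i$, $i\in I$, are distinct. The expected number of non-light $i\in I$ with $f(X_i')<\psi(X_i')$ is therefore at most
$$
200\,r^{-d}\mu(f<\psi)\le m/200 .
$$
With conditional probability at least $\frac12$, there are at most $0.01m$ such indices. In that case, for all but $0.03m\le|I|/20$ indices in $I$,
$$
f(X_i')-f(X_i)\ge1+\psi(X_i')-\psi(X_i)\ge\tfrac12 .
$$
The last inequality holds for large $m$ by uniform continuity. Thus $\mathcal E$ occurs.

It follows that such an $f$ exists with probability at most $2\mathbb P(\mathcal E)+o(1)$, which tends to zero. Finally, $mr^d\ge cK^{-d/\beta}$. ∎

The upper bounds use the margin argument of Shawe-Taylor et al. (1998). Fact 3(b) removes its factors of $\log n$ in the range that we need.

**Lemma 4.** *Let $(X_i,Y_i)$ be i.i.d. in $\Omega\times\{\pm1\}$. With high probability, every network satisfying (1) has*
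$$
\mathbb P(Yf(X)\le0)\le C\,\omega\big((1+J_L(f))^p/n\big).
$$

*Proof.* Fix $B\ge1$ and put $\epsilon=C_1\omega(B^p/n)$. Suppose that some $f\in B\mathcal F_L$ satisfies (1) and has error above $\epsilon$. With probability at least $\frac12$, it then errs on at least $\epsilon n/2$ points of an independent second sample of size $n$.

Clipping to $[-1,1]$ does not increase $v$. By Proposition 2 and Fact 3(b), the clipped margins $Yf(X)$ on the double sample have a uniform $\frac14$-net of log-cardinality at most $Cn\omega(B^p/n)$. In the situation above, some element of the net exceeds $\frac12$ on the whole first sample and is below $\frac12$ on at least $\epsilon n/2$ points of the second. Under random swaps between the samples, a fixed element does this with probability at most $2^{-\epsilon n/2}$.

For $C_1$ large, the failure probability is thus at most $2e^{-n\omega(B^p/n)}\le2e^{-\log^2n}$. Take a union bound over dyadic $B\le4n^{1/p}$. For larger norms the claim is trivial. ∎

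### 5.5 Proofs of Theorems 1–4

*Proof of Theorem 1 and its deep version.* Fix a network $g$ with $\|g-f^*\|_\infty\le\sigma$, and apply Proposition 1 to $Z=Y-g(X)$. Since $J_L(g)$ does not depend on $n$, w.h.p.
$$
V_L(Y_1,\dots,Y_n)\le C\sigma n^{\alpha/d}. \tag{9}
$$
The same bound, with a larger constant, holds for $J_L(\hat f)$ and $J_L(\hat f-g)$.

With high probability, there are $m\ge cn$ indices with $\varepsilon_i\le-3$. Given these indices, their inputs are i.i.d. from $P_X$. Apply Lemma 3 to $\hat f/\sigma$ and $\psi=f^*/\sigma-1$, with a constant $K$. This gives $P_X(\hat f<f^*-\sigma)\ge c$.

With high probability, there are also at least $n/2$ indices with $|\varepsilon_i|\le1$, and $|\hat f-g|\le2\sigma$ at their inputs. For $t\ge4$, the networks $2\pm2(\hat f-g)/(t\sigma)$ are at least one there, and have norm at most $2+Cn^{1/p}/t$. Apply Lemma 4 to this subsample, with all labels equal to one. It gives
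$$
P_X(|\hat f-g|\ge t\sigma)\le C\omega(t^{-p}+n^{-1}).
$$
The left side vanishes for $t>Cn^{1/p}$, because $\mathcal F_L$ is bounded. For smaller $t$ we have $n^{-1}\le Ct^{-p}$. Since $|g-f^*|\le\sigma$, the upper bound follows for $t\ge5$. For $2\le t\le5$ it holds after enlarging $C$. ∎

*Proof of Theorem 2 and its deep version.* (i) Compare the objective at $\hat f_\lambda$ with its value at the interpolant from (9). This gives
$$
J_L(\hat f_\lambda)\le C\sigma n^{\alpha/d},\qquad \frac1n\sum_i(Y_i-\hat f_\lambda(X_i))^2\le C\lambda_n\sigma n^{\alpha/d}.
$$
Let $m\ge cn$ be as in the previous proof. If the constant in the hypothesis is small enough, at most $0.01m$ residuals exceed $\sigma$ in modulus. Lemma 3 then applies as before.

(ii) Comparison with the zero network gives $J_L(\hat f_\lambda)\le B_n:=2\mathbb EY^2/\lambda_n$ w.h.p., and $B_n=o(n^{1/p})$. Let $\pi_M$ denote clipping to $[-M,M]$, where $M>\|f^*\|_\infty+1$. By Proposition 2 and Fact 3(a), the class $\{\pi_Mf:J_L(f)\le B_n\}$ has empirical $L^2$ entropy $o(n)$ at every fixed radius. Symmetrization then shows that its empirical squared losses converge uniformly to their means, in probability.

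Moreover, $(Y-\pi_Mf)^2\le(Y-f)^2+(|Y|-M)_+^2$. Comparing $\hat f_\lambda$ with any fixed network $g$, and using $\lambda_n\to0$, we obtain
$$
\|\pi_M\hat f_\lambda-f^*\|^2_{L^2(P_X)}\le\|g-f^*\|^2_{L^2(P_X)}+\mathbb E(|Y|-M)_+^2+o_P(1).
$$
The first two terms can be made arbitrarily small, and $\min\{|\hat f_\lambda-f^*|,1\}\le|\pi_M\hat f_\lambda-f^*|$. This proves (ii), and also completes the proof of Theorem 4(i). ∎

*Proof of Theorems 3 and 4(ii).* We first show that w.h.p.
$$
V_L(Y_1,\dots,Y_n)\le C\sqrt\eta\,n^{\alpha/d}. \tag{10}
$$
For $L=1$, fix a network $g$ with $\mathbb E(g(X)-y^*(X))^2\le\eta$. Then $Z=Y-g(X)$ is bounded and $\mathbb EZ^2\le9\eta$, so Proposition 1(i) gives (10).

For $L\ge2$, let $g_n$ be $\sqrt n\,g^*$ clipped to $[-1,1]$, and write
$$
Y=g_n(X)+\big(y^*(X)-g_n(X)\big)+\big(Y-y^*(X)\big).
$$
Fact 1 and one further layer give $\bar J_L(g_n)=O(\sqrt n)$. The second term has second moment $O(n^{-1/2})$. By Proposition 1(i), its expected interpolation cost is $O(n^{1/4+3/(2d)})=O(\sqrt n)$. Both costs are $o_P(n^{\alpha/d})$. The third term has conditional second moment $4\eta$, so Proposition 1(ii) gives (10).

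An interpolant of the labels satisfies (1). Hence every $A$-minimal network has $J_L(\hat f)\le C\sqrt\eta\,n^{1/p}$. For large $n$, Lemma 4 gives
$$
\operatorname{err}(\hat f)\le2\,\mathbb P(Y\hat f(X)\le0)\le C\eta^{p/2}\log^2(1/\eta).
$$

For the lower bound, assume by symmetry that $P_X(y^*=1)\ge\frac12$, and let $\mu=P_X(\cdot\mid y^*=1)$. With high probability, there are $m\ge\eta n/4$ indices with $y^*(X_i)=1$ and $Y_i=-1$. Given these indices, their inputs are i.i.d. from $\mu$, and $\hat f\le-1$ at all of them. Apply Lemma 3 with $\psi=0$ and $K=C\eta^{1/2-\alpha/d}$ to obtain
$$
\operatorname{err}(\hat f)\ge\tfrac12\mu(\hat f<0)\ge c\,\eta^{(\alpha-d/2)/\beta}.
$$
The exponent equals $3/2$ for $L=1$ and $2$ for $L\ge2$. ∎

## References

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.

Chizat, L. and F. Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.

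*Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou* (2026). arXiv:2612.20642.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Frei, S., G. Vardi, P. L. Bartlett and N. Srebro (2023). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462.

Golowich, N., A. Rakhlin and O. Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.

Haas, M., D. Holzmüller, U. von Luxburg and I. Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.

Harel, I., W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry (2024). Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

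Jiao, Y., Y. Wang and Y. Yang (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.* 65.

Joshi, N., G. Vardi and N. Srebro (2024). Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*.

Karhadkar, K., E. George, M. Murray, G. Montúfar and D. Needell (2024). Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.

Kornowski, G., G. Yehudai and O. Shamir (2023). From tempered to benign overfitting in ReLU neural networks. *NeurIPS*.

Mallinar, N., J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.

Mao, T., J. W. Siegel and J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

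Nakhleh, J. and R. D. Nowak (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

Neyshabur, B., R. Tomioka and N. Srebro (2015). Norm-based capacity control in neural networks. *COLT*.

Rakhlin, A. and X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Rudelson, M. and R. Vershynin (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.

Shawe-Taylor, J., P. L. Bartlett, R. C. Williamson and M. Anthony (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inform. Theory* 44.

Siegel, J. W. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

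Wei, C., J. D. Lee, Q. Liu and T. Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.

Yang, Y. and D.-X. Zhou (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.* 25.
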